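# The Optimal Convergence Rate of Elliptical Slice Sampling without a Tail Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natarovskii, Rudolf and Sprungk proved that elliptical slice sampling is geometrically ergodic if the level set of the likelihood through any distant point $x$ contains a centered ball of radius proportional to $\|x\|$. We determine what remains when this condition is dropped. For every bounded, positive, lower semicontinuous likelihood, the total variation error after $n$ steps is at most $\exp(-(c+o(1))n^{2/3})$. The constant $c$ is explicit and depends only on the ratio of the evidence to the supremum of the likelihood, not on the dimension. Smooth examples show that neither the exponent nor the constant can be improved. We also find the worst-case mixing time up to absolute constants. Finally, no sublinear radius guarantees geometric ergodicity, and radius $\|x\|^\beta$ gives the optimal exponent $2/(3-\beta)$.

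## 1. Introduction

Many Bayesian models combine a Gaussian prior $\gamma$ on $\mathbb R^d$ with a likelihood $\varrho$, which leads to the posterior

$$\mu(\mathrm dx)=\frac{\varrho(x)}{Z}\,\gamma(\mathrm dx),\qquad Z=\int\varrho\,\mathrm d\gamma .$$

The elliptical slice sampler of Murray, Adams and MacKay (2010) explores $\mu$ by running the shrinkage procedure of Neal (2003) on a random ellipse. Since it has no tuning parameter, it is often used when little is known about the shape of $\varrho$. One would therefore like to know how slow it can be.

The basic convergence theorem is due to Natarovskii, Rudolf and Sprungk (2021), cited below as NRS. Write $G_t=\{\varrho\ge t\}$ and let $B_r(0)$ be the closed centered ball of radius $r$. They assume that $\varrho$ is bounded away from $0$ and $\infty$ on compact sets and that, for some $\alpha,R>0$,

$$B_{\alpha\|x\|}(0)\subseteq G_{\varrho(x)}\qquad\text{whenever }\|x\|>R. \tag{1}$$

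They obtain a geometric rate with prefactor $1+\|x\|$. They also propose a "tail-shift" modification for enforcing (1), and raise the questions of weaker conditions and of dimension independence.

Subsequently, Hasenpflug, Telezhnikov and Rudolf (2025) gave rigorous proofs of reversibility and positivity. Marco and Tokdar (2026) bounded mixing times from above and below for certain Gaussian targets. Rudolf and Schär (2026) note that a dimension-independent theory for general targets is still missing. More is known for the related preconditioned Crank–Nicolson algorithm, under regularity or shape conditions on $\varrho$. There are dimension-free spectral gaps (Hairer, Stuart and Vollmer, 2014; Kim and Rao, 2026) and subgeometric Wasserstein bounds (Durmus, Fort and Moulines, 2016).

Condition (1) forces $\varrho$ to be bounded, because it gives $\varrho(x)\le\varrho(0)$ for $\|x\|>R$. We keep the boundedness, drop the condition, and prove matching upper and lower bounds. To our knowledge, neither the upper nor the lower bounds were known.

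The results are stated in Section 2. Section 3 contains the upper bounds, and Section 4 the examples that attain them. One example is an analytic inverse problem for which no tail shift restores geometric ergodicity.

## 2. Convergence Rates of Elliptical Slice Sampling

The algorithm commutes with invertible linear maps, so we take $\gamma=\mathcal N(0,I_d)$. We write $\gamma_1=\mathcal N(0,1)$.

### 2.1 Transition Mechanism

A transition from $x$ proceeds as follows.

1. Draw $W\sim\gamma$ and $T\sim\mathcal U[0,\varrho(x)]$, and put $Y_\theta=x\cos\theta+W\sin\theta$.
2. Draw $\theta\sim\mathcal U[0,2\pi]$ and set the bracket to $[\theta-2\pi,\theta]$.
3. While $\varrho(Y_\theta)\le T$, cut the bracket at $\theta$, keep the part containing $0$, and redraw $\theta$ uniformly from it.
4. Return $Y_\theta$.

Let $E$ be the resulting kernel. As in NRS, $\|\xi-\mu\|_{\rm tv}=\sup_{\|f\|_\infty\le1}|\xi(f)-\mu(f)|$. We measure convergence by

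$$\Delta_n(\varrho)=\sup_{\|f\|_\infty\le1}\mu\big(|E^nf-\mu(f)|\big),\qquad D_n(\varrho,R)=\sup_{\|x\|\le R}\|E^n(x,\cdot)-\mu\|_{\rm tv}.$$

The sequence $\Delta_n$ is nonincreasing. It controls warm starts, since $\|\xi E^n-\mu\|_{\rm tv}\le M\Delta_n$ if $\xi\le M\mu$. Moreover, $\Delta_n\le\int\|E^n(x,\cdot)-\mu\|_{\rm tv}\,\mu(\mathrm dx)$. Hence a lower bound on $\Delta_n$ limits every pointwise estimate with a $\mu$-integrable prefactor, such as $1+\|x\|$.

### 2.2 Main Results

Rescaling $\varrho$ does not affect the chain. The following is our standing assumption.

**Assumption 2.1.** The function $\varrho\colon\mathbb R^d\to(0,1]$ is lower semicontinuous.

Such a function is bounded away from $0$ on compact sets. By Hasenpflug et al. (2025), the loop terminates almost surely, and $E$ is self-adjoint and positive semidefinite on $L^2(\mu)$.

For $\kappa\in(0,1)$, let $\mathcal L_\kappa$ be the class of all such $\varrho$, **in all dimensions**, with $Z\ge\kappa$. Define $a_\kappa$, $b_\kappa$ and $c_\kappa$ by

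$$\gamma_1([-a_\kappa,a_\kappa])=\kappa,\qquad b_\kappa=\frac{26\,a_\kappa}{3\pi},\qquad c_\kappa=\frac32\,b_\kappa^{2/3}.$$

**Theorem 2.2 (Optimal rate).** Let $\kappa\in(0,1)$.

(a) As $n\to\infty$,
$$\sup_{\varrho\in\mathcal L_\kappa}\Delta_n(\varrho)=\exp\big(-(c_\kappa+o(1))\,n^{2/3}\big).$$

(b) For all $\varrho\in\mathcal L_\kappa$ and $R>0$ we have $D_n(\varrho,R)\le\exp(-(c_\kappa+o(1))n^{2/3})$.

(c) For every $d$ and $c>c_\kappa$ there is a $C^\infty$ likelihood $\varrho\in\mathcal L_\kappa$ on $\mathbb R^d$ such that $\Delta_n(\varrho)\ge e^{-cn^{2/3}}$ for all large $n$, and $D_n(\varrho,1)\ge e^{-cn^{2/3}}$ for infinitely many $n$.

The next result is non-asymptotic.

**Theorem 2.3 (Worst-case mixing time).** For $\kappa,\varepsilon\in(0,\frac12]$, let $\tau(\kappa,\varepsilon)$ be the least $n\ge1$ with $\Delta_n(\varrho)\le\varepsilon$ for all $\varrho\in\mathcal L_\kappa$. There is an absolute constant $c>0$ such that

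$$\frac c\kappa\log\frac1\varepsilon\,\sqrt{\log\frac1{\kappa\varepsilon}}\;\le\;\tau(\kappa,\varepsilon)\;\le\;\left\lceil\frac7\kappa\log\frac2\varepsilon\,\sqrt{\log\frac8{\kappa^2\varepsilon}}\right\rceil .$$

The two sides have the same order. The lower bound holds already for one-dimensional likelihoods satisfying (1).

The last theorem connects the exponent $2/3$ with the geometric rate of NRS.

**Theorem 2.4 (Sublinear radii).**

(a) Let $\beta\in(0,1)$ and $\alpha>0$, and suppose that $B_{\alpha\|x\|^\beta}(0)\subseteq G_{\varrho(x)}$ for all large $\|x\|$. Then there is $c>0$ such that $\Delta_n(\varrho)$ and each $D_n(\varrho,R)$ are $O(\exp(-cn^{2/(3-\beta)}))$.

(b) Let $\omega\colon[0,\infty)\to[1,\infty)$ be nondecreasing with $\omega(r)=o(r)$. There is a $C^\infty$ likelihood on $\mathbb R$ with $B_{\omega(|x|)}(0)\subseteq G_{\varrho(x)}$ for all large $|x|$ for which $E$ is not geometrically ergodic. If $\omega(r)=(1+r)^\beta$, then for some $C$ we have $\Delta_n(\varrho)\ge\exp(-Cn^{2/(3-\beta)})$ for all large $n$, and $D_n(\varrho,1)$ obeys this lower bound infinitely often.

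**Remark 2.5.** Theorems 2.2(a) and 2.3 are uniform in the dimension. The $o(1)$ in Theorem 2.2(b) depends on $\varrho$ and $R$. For comparison, the independence sampler with prior proposals has error at most $2(1-\kappa)^n$ on $\mathcal L_\kappa$ (Mengersen and Tweedie, 1996). The worst-case mixing time of elliptical slice sampling exceeds the resulting bound by a factor of order $\sqrt{\log(1/(\kappa\varepsilon))}$.

## 3. Detailed Analysis

### 3.1 Strategy of Proof

The rate has a simple explanation. Let $\varrho$ be close to the indicator of $[-a_\kappa,a_\kappa]$, plus a second peak at a large distance $r$. This peak has mass about $e^{-r^2/2}$. An ellipse through it meets the central interval in angles of total length about $4a_\kappa/r$, located near $\pi/2$ and $3\pi/2$. Shrinkage proposes such angles with intensity $13/(6\pi)$, so the escape probability is about $b_\kappa/r$. Finally,

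$$\min_{r>0}\Big(\frac{r^2}2+\frac{bn}r\Big)=\frac32(bn)^{2/3}. \tag{2}$$

The main task is to show that no likelihood, in any dimension, builds a better trap.

We use the notation

$$F(A,B)=\int_AE(x,B)\,\mu(\mathrm dx),\qquad \Phi(A)=\frac{F(A,A^c)}{\mu(A)},\qquad H_s=e^{-s(I-E)},$$

$$\mathcal E(f,g)=\frac12\iint(f(x)-f(y))(g(x)-g(y))\,E(x,\mathrm dy)\,\mu(\mathrm dx).$$

The following facts are standard. Part (b) is the method of weak Poincaré inequalities (Röckner and Wang, 2001; Andrieu et al., 2022), which Power et al. (2024) applied to slice samplers.

**Proposition 3.1.**

(a) $\Delta_n\le\sup_{\|f\|_\infty\le1}\operatorname{Var}_\mu(H_{n/2}f)$.

(b) If $\operatorname{Var}_\mu(f)\le\mathcal E(f,f)/\varphi+\varepsilon$ whenever $\|f\|_\infty\le1$, then $\Delta_n\le e^{-\varphi n}+\varepsilon$.

(c) If $v=\mu(A)\in(0,1)$, then $\Delta_n\ge4v(1-v)\big(1-\Phi(A)/(1-v)\big)^n$.

*Proof.* The form $(f,g)\mapsto\operatorname{Cov}_\mu(g,E^nf)$ is positive semidefinite. By Cauchy–Schwarz, $\Delta_n=\sup_{\|f\|_\infty\le1}\operatorname{Cov}_\mu(f,E^nf)$. Part (a) follows from the spectral theorem and $z^n\le e^{-n(1-z)}$ on $[0,1]$. For (b), integrate
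$$\tfrac{\mathrm d}{\mathrm ds}\operatorname{Var}_\mu(H_sf)\le-2\varphi\big(\operatorname{Var}_\mu(H_sf)-\varepsilon\big).$$
For (c), apply Jensen's inequality to the spectral measure of the centered function $\mathbf 1_A-\mathbf 1_{A^c}-(2v-1)$. ∎

In what follows, $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\gamma)$, and

$$P_tg(x)=\mathbb E\,g\big(tx+\sqrt{1-t^2}\,W\big),\qquad Q=\frac1{2\pi}\int_0^{2\pi}P_{\cos\theta}\,\mathrm d\theta=\frac1\pi\int_{-1}^1\frac{P_t\,\mathrm dt}{\sqrt{1-t^2}}.$$

The operator $P_t$ multiplies Hermite polynomials of degree $k$ by $t^k$.

### 3.2 The Shrinkage Procedure

For $\theta\in(0,2\pi)$ put
$$\lambda(\theta)=\frac1\theta+\frac1{2\pi-\theta}-\frac1{2\pi},\qquad\text{so that}\qquad\lambda(\tfrac\pi2)=\lambda(\tfrac{3\pi}2)=\frac{13}{6\pi}.$$
Given $x,W,T$, let $\mathcal S=\{\theta\in(0,2\pi):\varrho(Y_\theta)>T\}$ and $\sigma=|\mathcal S|/(2\pi)$.

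**Lemma 3.2.** Given $x,W,T$, the returned angle (modulo $2\pi$) has a density $q$ supported in $\mathcal S$ with the following properties.

(i) On $\mathcal S$ we have $1/(2\pi)\le q\le\lambda$.

(ii) For each $\eta>0$ there is $\delta>0$, depending only on $\eta$, such that $q(\theta)\ge\frac{13}{6\pi}-\eta$ whenever $\theta\in\mathcal S$, $|\cos\theta|\le\delta$ and $\sigma\le\delta$.

*Proof.* Generate the proposals from independent uniform points $U_1,U_2,\dots$ on the circle, discarding those outside the current bracket. If the loop has not stopped after $m\ge1$ points, the bracket is the component of $0$ in the complement of $\{U_1,\dots,U_m\}$. It contains $\theta$ exactly if all $m$ points avoid $(0,\theta)$ or all avoid $(\theta,2\pi)$. These two events are almost surely disjoint.

For $\theta\in\mathcal S$ we have
$$2\pi q(\theta)=1+\sum_{m\ge1}\mathbb P(\text{the loop has not stopped after $m$ points and $\theta$ is in the bracket}).$$
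The loop certainly has not stopped if all $m$ points avoid $\mathcal S$. With $u=\theta/(2\pi)$, this gives

$$1+\sum_{m\ge1}\big[(1-u-\sigma)_+^m+(u-\sigma)_+^m\big]\le2\pi q(\theta)\le1+\sum_{m\ge1}\big[(1-u)^m+u^m\big]=2\pi\lambda(\theta).$$

This proves (i). The left side is continuous in $(u,\sigma)$ at $(\frac14,0)$ and $(\frac34,0)$, which proves (ii). ∎

Define $K(x,\mathrm dy)=\min\{1,\varrho(y)/\varrho(x)\}\,Q(x,\mathrm dy)$. This kernel describes an accepted first proposal. It is $\mu$-symmetric and satisfies $K\mathbf 1(x)=\mathbb E\sigma$. By (i) and $\varrho\le1$,

$$Q(\varrho\mathbf 1_B)(x)\le K(x,B)\le E(x,B)\le\int_0^{2\pi}\lambda(\theta)\,\mathbb E\Big[\mathbf 1_B(Y_\theta)\min\Big\{1,\frac{\varrho(Y_\theta)}{\varrho(x)}\Big\}\Big]\mathrm d\theta. \tag{3}$$

### 3.3 Flow between Two Sets

The kernel $Q$ uses the correlations $t$ and $-t$ equally often. Chakrabarti and Regev (2012, Theorem 3.5) discovered that pairing them cancels the first-order effect of the correlation. Their inequality concerns $|t|=O(d^{-1/2})$ and sets of measure at least $e^{-\delta d}$. We need a dimension-free form, which we prove by the stochastic control method of Borell (2000) and Lehec (2013).

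**Lemma 3.3.** For measurable $g,h\colon\mathbb R^d\to[0,1]$ and $|t|<1$,
$$\sqrt{\langle g,P_th\rangle\langle g,P_{-t}h\rangle}\ \ge\ \big(\gamma(g)\gamma(h)\big)^{(1+t^2)/(1-t^2)}.$$

*Proof.* By approximation, we may assume that $g$ and $h$ are bounded away from $0$. For a standard Brownian motion $B$ and a bounded Borel function $\psi$, the formula of Boué and Dupuis (1998) states that
$$\log\mathbb E e^{\psi(B_1)}=\sup_u\Big\{\mathbb E\,\psi\Big(B_1+\int_0^1u_s\,\mathrm ds\Big)-\tfrac12\|u\|^2\Big\}.$$
Here $u$ ranges over progressively measurable drifts with $\|u\|^2:=\mathbb E\int_0^1\|u_s\|^2\mathrm ds<\infty$.

Choose drifts $u$ and $v$, viewed as functionals of the Brownian path, that are optimal up to $\eta$ for $\log g$ and $\log h$. Put $L=-\log(\gamma(g)\gamma(h))$ and $N=\|u\|^2+\|v\|^2$. Since $g,h\le1$, we have $N\le2L+4\eta$.

Let $B'=tB+\sqrt{1-t^2}B''$, where $B''$ is an independent Brownian motion. Apply the formula to $(B,B'')$ and the function $\log g(B_1)+\log h(B_1')$, with the drift
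$$\Big(u(B),\ \frac{v(B')-tu(B)}{\sqrt{1-t^2}}\Big).$$
This drift adds $u(B)$ to $B$ and $v(B')$ to $B'$. With $c(t)=\mathbb E\int_0^1u_s(B)\cdot v_s(B')\,\mathrm ds$, we obtain
$$\log\langle g,P_th\rangle\ge-L-2\eta-\frac{t^2N-2t\,c(t)}{2(1-t^2)}.$$

The Wiener chaos expansion gives $c(t)=\sum_{k\ge0}c_kt^k$ with $\sum_k|c_k|\le\|u\|\|v\|\le N/2$. Hence $|t(c(t)-c(-t))|\le t^2N$. Averaging the bounds for $t$ and $-t$ gives the lower bound $-L-2\eta-t^2N/(1-t^2)$. Now let $\eta\to0$. ∎

**Proposition 3.4.** Let $\varrho\in\mathcal L_\kappa$, $s\in(0,1)$ and $\varphi_s=\kappa\big/\big(7\sqrt{\log(1/(\kappa^2s))}\big)$. For disjoint sets $A,B$,
$$F(A,B)\ge\varphi_s\big(\mu(A)\mu(B)-s\big). \tag{4}$$
Consequently, $\Delta_n\le e^{-\varphi_sn}+4s$.

*Proof.* We may assume that $\mu(A)\mu(B)\ge s$. Put $g=\varrho\mathbf 1_A$, $h=\varrho\mathbf 1_B$ and $m=\gamma(g)\gamma(h)=Z^2\mu(A)\mu(B)$. Then $L=\log(1/m)\ge\log4$, so $t_0=1/(2\sqrt L)\le\frac12$. By (3), the arithmetic–geometric mean inequality and Lemma 3.3,
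$$ZF(A,B)\ge\langle g,Qh\rangle\ge\frac2\pi\int_0^{t_0}m\,e^{-2t^2L/(1-t^2)}\,\mathrm dt\ge\frac{m\,e^{-2/3}}{\pi\sqrt L}\ge\frac m{7\sqrt L}.$$
This proves (4).

If $\|f\|_\infty\le1$, then
$$\mathcal E(f,f)=2\iint_{-1<y<z<1}F(\{f>z\},\{f\le y\})\,\mathrm dy\,\mathrm dz.$$
The same identity holds for $\operatorname{Var}_\mu(f)$, with $\mu(f>z)\mu(f\le y)$ as the integrand. Therefore $\mathcal E(f,f)\ge\varphi_s(\operatorname{Var}_\mu(f)-4s)$, and Proposition 3.1(b) applies. ∎

Optimizing over $s$ already gives the exponent $2/3$. The constant $c_\kappa$ requires two further steps.

### 3.4 Return from a Distribution of Large Entropy

The next lemma shows that the one-dimensional trap of Section 3.1 is asymptotically the hardest to leave. It measures distance by the relative entropy $\mathrm{KL}$, which keeps the estimate free of the dimension.

**Lemma 3.5.** Let $0<a'<a$. There are $M$ and $r_0$, depending only on $a$ and $a'$, with the following property. Suppose that $r\ge r_0$, that $\mathrm{KL}(\nu\|\gamma)\le r^2/2$, and that $g\colon\mathbb R^d\to[0,1]$ satisfies $\gamma(g)\ge\gamma_1([-a,a])$. Then
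$$\int_{J}\nu(P_{\cos\theta}g)\,\mathrm d\theta\ge\frac{4a'}r,\qquad J=\{\theta\in(0,2\pi):|\cot\theta|\le M/r\}.$$

*Proof.* Talagrand's (1996) inequality bounds the squared quadratic Wasserstein distance between $\nu$ and $\gamma$ by $2\,\mathrm{KL}(\nu\|\gamma)$. Thus we can write $X=G+V$ with $X\sim\nu$, $G\sim\gamma$ and $\mathbb E\|V\|^2\le r^2$.

Fix $\theta\in(0,\pi)$ with $t=\cos\theta$ and $t^2\le\frac12$. Define
$$g_G(w)=g(G\cos\theta+w\sin\theta),\qquad e_z(w)=e^{z\cdot w-\|z\|^2/2}.$$
A Gaussian shift gives $P_tg(X)=\langle g_G,e_{V\cot\theta}\rangle$.

We first replace $g_G$ by $g$. Since $e_z=P_{1/\sqrt2}\,e_{\sqrt2z}$, we have, simultaneously for all $z$,
$$|\langle g_G-g,e_z\rangle|\le e^{\|z\|^2}\,\Xi,\qquad \Xi=\|P_{1/\sqrt2}(g_G-g)\|_{L^2(\gamma)}.$$
The function $\Psi(c)=\langle g,P_cg\rangle$ is a power series with nonnegative coefficients whose sum is at most $1$. Hence $0\le\Psi'\le\max_kk(3/4)^{k-1}\le2$ on $[0,\frac34]$. Expanding the square gives
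$$\mathbb E\,\Xi^2=\Psi\Big(\frac{1+t^2}2\Big)-2\Psi\Big(\frac{\sin\theta}2\Big)+\Psi\Big(\frac12\Big)\le t^2+2(1-\sin\theta)\le3t^2 .$$

Next, $e_z+e_{-z}$ is an increasing function of $|z\cdot w|$. Among the admissible $g$, its integral against $g$ is therefore minimized by the indicator of a centered slab of half-width $a$ orthogonal to $z$. Thus
$$\langle g,e_z+e_{-z}\rangle\ge2\psi(\|z\|),\qquad\psi(s)=\gamma_1([s-a,s+a]).$$
The function $\psi$ is even, decreases on $[0,\infty)$, and has integral $2a$.

Fix $\eta\in(0,\frac12)$ and $M$, and let $\ell=\|V\|/r$. Pair $\theta$ with $\pi-\theta$, substitute $\cot\theta=s/r$, and discard the event $\{\ell>1/\eta\}$. The angles in $(\pi,2\pi)$ contribute the same amount as those in $(0,\pi)$. We obtain
$$r\int_J\nu(P_{\cos\theta}g)\,\mathrm d\theta\ge\frac2{1+M^2/r^2}\,\mathbb E\Big[\mathbf 1_{\{\ell\le1/\eta\}}\int_{-M}^M\psi(s\ell)\,\mathrm ds\Big]-\frac{C(M,\eta)}r .$$
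The inner integral is at least $(\ell+\eta)^{-1}\int_{-M\eta}^{M\eta}\psi$. Since $\mathbb E\ell\le1$, Jensen's inequality gives
$$\mathbb E\big[\mathbf 1_{\{\ell\le1/\eta\}}(\ell+\eta)^{-1}\big]\ge(1+\eta)^{-1}-\eta\ge1-2\eta.$$
To finish, choose $\eta$ small, then $M$ large, and then $r_0$ large. ∎

### 3.5 An Entropy–Energy Inequality

For $p\ge2$, let $\mathcal E_p(f)=\mathcal E(f,f|f|^{p-2})$. When $\mu(|f|^p)=1$, let $\operatorname{Ent}_p(f)=\mu(|f|^p\log|f|^p)$.

**Proposition 3.6.** Let $\bar p>2$ and $0<b<b_\kappa$. There is $\delta_0>0$ such that
$$\mathcal E_p(f)\ge\min\Big\{\delta_0,\ \frac b{\sqrt{2\operatorname{Ent}_p(f)}}\Big\}$$
for all $\varrho\in\mathcal L_\kappa$, all $p\in[2,\bar p]$, and all bounded $f$ with $\mu(f)=0$ and $\mu(|f|^p)=1$.

*Proof.* Suppose not. Then there is a sequence of triples $(\varrho,p,f)$, possibly in varying dimensions, along which
$$\mathcal E_p(f)\to0\qquad\text{and}\qquad\mathcal E_p(f)\sqrt{2\operatorname{Ent}_p(f)}<b.$$
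We suppress the index and take all limits along this sequence. Put $h=|f|^p$ and $\nu=h\mu$. We use the standard inequalities
$$(y-z)\big(y|y|^{p-2}-z|z|^{p-2}\big)\ge c\max\Big\{|y-z|^p,\ \big(|y|^{p/2}-|z|^{p/2}\big)^2\Big\}, \tag{5}$$
where $c=c(\bar p)>0$.

*Step 1: $f$ concentrates on a small set.* Let $m$ be a median of $f$, so that $|m|\le2$. For each $\epsilon>0$, (5) gives $F(\{f\ge m+\epsilon\},\{f\le m\})\to0$. Since $s$ is arbitrary in (4), it follows that $\mu(f\ge m+\epsilon)\to0$. The same argument applies to $-f$. As $f$ is centered and bounded in $L^2(\mu)$, we conclude that $\mu(|f|)\to0$.

Hence $B=\{|f|\le1\}$ satisfies $\mu(B)\to1$. For fixed $L\ge1$ we also have $\nu(|f|\le L)\le L^{\bar p-1}\mu(|f|)\to0$. We may therefore let $L\to\infty$ so slowly that $A=\{|f|>L\}$ satisfies $\nu(A)\to1$. In particular, $\operatorname{Ent}_p(f)\to\infty$. Keeping only the pairs in $A\times B$ and $B\times A$ gives
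$$\mathcal E_p(f)\ge(1-1/L)^2\int_AE(x,B)\,\nu(\mathrm dx). \tag{6}$$

*Step 2: under $\nu$, the first proposal is rarely accepted.* Let $\phi=\sqrt{h\varrho/Z}$, so that $\nu=\phi^2\gamma$. By (3) and (6),
$$\big\langle\min\{\phi^2,1\}\mathbf 1_A,\ Q(\varrho\mathbf 1_B)\big\rangle\to0.$$
Integrating Lemma 3.3 over $|t|\le\frac12$ shows that $\langle g_1,Qg_2\rangle\ge(\gamma(g_1)\gamma(g_2))^{5/3}/\pi$ for $[0,1]$-valued $g_1,g_2$. Since $\gamma(\varrho\mathbf 1_B)\ge\kappa-o(1)$ and $\nu(A^c)\to0$, we get $\gamma(\min\{\phi^2,1\})\to0$. Together with $\gamma(\phi^2)=1$, this gives $\|\phi\|_{L^q(\gamma)}\to0$ for every $q\in[1,2)$.

Nelson's (1973) hypercontractive inequality states that $\langle\phi,P_t\phi\rangle\le\|\phi\|^2_{L^{1+|t|}(\gamma)}$. By dominated convergence, $\langle\phi,Q\phi\rangle\to0$. Now use the symmetry of $K$, the bound $\min\{\varrho(x),\varrho(y)\}\le\sqrt{\varrho(x)\varrho(y)}$, and (5):
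$$\nu(K\mathbf 1)=\mu\big(\sqrt h\,K\sqrt h\big)+\frac12\iint\big(\sqrt{h(x)}-\sqrt{h(y)}\big)^2K(x,\mathrm dy)\mu(\mathrm dx)\le\langle\phi,Q\phi\rangle+\frac{\mathcal E_p(f)}c\to0 .$$

*Step 3: the escape probability.* Let $\nu_A=\nu(\cdot\mid A)$. Since $\varrho/Z\le1/\kappa$,
$$\mathrm{KL}(\nu_A\|\gamma)\le\frac{\operatorname{Ent}_p(f)+1/e}{\nu(A)}+\log\frac1{\kappa\nu(A)}=:\frac{r^2}2 .$$
Here $r=(1+o(1))\sqrt{2\operatorname{Ent}_p(f)}\to\infty$.

Fix $a'<a<a_\kappa$ and a small $\eta>0$. Eventually Lemma 3.5 applies to $\nu_A$ and $g=\varrho\mathbf 1_B$. Its set $J$ has length at most $4M/r$, and eventually $|\cos\theta|\le\delta$ on $J$, with $\delta$ as in Lemma 3.2(ii).

Consider one transition from $X\sim\nu_A$. Step 2 and Markov's inequality give $\mathbb P(\sigma>\delta)\to0$. Also, $\mathbb P(\theta\in\mathcal S\mid X,W)\ge\varrho(Y_\theta)$ for every $\theta$. Therefore
$$\begin{aligned}\nu_AE(B)&\ge\Big(\frac{13}{6\pi}-\eta\Big)\,\mathbb E\Big[\mathbf 1_{\{\sigma\le\delta\}}\int_{J\cap\mathcal S}\mathbf 1_B(Y_\theta)\,\mathrm d\theta\Big]\\&\ge\Big(\frac{13}{6\pi}-\eta\Big)\Big(\int_J\nu_A(P_{\cos\theta}g)\,\mathrm d\theta-\frac{4M}r\mathbb P(\sigma>\delta)\Big)\ \ge\ \Big(\frac{13}{6\pi}-\eta\Big)\frac{4a'-o(1)}r .\end{aligned}$$
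Insert this into (6), and then let $\eta\to0$ and $a'\to a_\kappa$. We obtain $\liminf\mathcal E_p(f)\sqrt{2\operatorname{Ent}_p(f)}\ge b_\kappa>b$, a contradiction. ∎

### 3.6 Fixed Initial States

By Lemma 3.4 of NRS, every ball $U=B_R(0)$ is small with respect to a multiple of Lebesgue measure on $U$. Since $\mu$ has a bounded density, there is $\epsilon_U>0$ with
$$E(x,\cdot)\ge\epsilon_U\,\mu(\cdot\mid U)\qquad\text{for all }x\in U. \tag{7}$$
The following lemma transfers bounds to $D_n$. It is proved in the supplementary material.

**Lemma 3.7.**

(a) For each $\varrho$ and $R$ there is $C$ such that $D_n(\varrho,R)\le Ce^{-m/C}+Cn^{2d+3}\Delta_{n-m}(\varrho)$ for $1\le m<n$.

(b) Let $s\in(0,1)$ and $0<c'<c$. Suppose that $D_n(\varrho,1)\le e^{-cn^s}$ for all large $n$. Then there is $C$ such that $\mu(A)(1-\Phi(A))^n\le Ce^{-c'n^s}$ for all even $n$ and all sets $A$ of positive measure disjoint from $B_1(0)$.

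### 3.7 Proof of the Upper Bounds

*Theorem 2.2.* We differentiate a norm along the semigroup as in Gross (1975), but with a decreasing exponent. Fix $\bar p>2$, $b<b_\kappa$ and a nonconstant $f$ with $\|f\|_\infty\le1$. For $s\in[n/\bar p,n/2]$ put
$$u_s=H_s(f-\mu(f)),\qquad p=p(s)=n/s,\qquad\hat u_s=u_s/\|u_s\|_{L^p(\mu)}.$$
The function $u_s$ is centered and bounded by $2$. It is nonzero because $H_s$ is invertible. Since $p'/p^2=-1/n$, Proposition 3.6 and (2) give
$$\frac{\mathrm d}{\mathrm ds}\log\|u_s\|_{L^{p}(\mu)}=-\mathcal E_p(\hat u_s)-\frac{\operatorname{Ent}_p(\hat u_s)}n\le-\min\Big\{\delta_0,\ \frac32b^{2/3}n^{-1/3}\Big\}.$$
Integrate over $s$ and use Proposition 3.1(a). For all $n\ge n_0(\kappa,b,\bar p)$ we get
$$\sup_{\varrho\in\mathcal L_\kappa}\Delta_n(\varrho)\le4\exp\Big(-\Big(1-\frac2{\bar p}\Big)\frac32(bn)^{2/3}\Big).$$
Letting $b\to b_\kappa$ and $\bar p\to\infty$ proves the upper bound in (a). Part (b) follows from Lemma 3.7(a) with $m=\lceil n^{3/4}\rceil$. ∎

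*Theorem 2.3.* Apply Proposition 3.4 with $s=\varepsilon/8$. ∎

*Theorem 2.4(a).* Put $w(x)=(1+\|x\|)^{\beta-1}$, and let $\|x\|$ be large. Suppose that the first angle satisfies $|\cos\theta|\le\frac\alpha2\|x\|^{\beta-1}$ and that $\|W\|\le\frac\alpha2\|x\|^\beta$. Then the first proposal lies in $B_{\alpha\|x\|^\beta}(0)$ and is almost surely accepted. Hence there are $c_1>0$ and a centered ball $U$ such that, for $x\notin U$,
$$E\big(x,B_{\|x\|/2}(0)\big)\ge c_1w(x),\qquad E\big(x,\{z:\|z\|\ge2\|x\|\}\big)\le\mathbb P(\|W\|\ge\|x\|)\le\frac{c_1}4w(x).$$

Let $f$ be bounded with $\mu(f\mathbf 1_U)=0$. In $\mathcal E(f,f)$, keep only the pairs with $x\notin U$ and $\|y\|\le\|x\|/2$, together with their mirror images. Using $(f(x)-f(y))^2\ge\frac12f(x)^2-f(y)^2$ and reversibility, we find
$$\mathcal E(f,f)\ge\frac{c_1}4\,\mu(f^2w\mathbf 1_{U^c})-\mu(f^2\mathbf 1_U).$$
By (7), also $\mathcal E(f,f)\ge\epsilon_U\,\mu(f^2\mathbf 1_U)$. Thus $\mu(f^2w)\le C\mathcal E(f,f)$.

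For any $f$ with $\|f\|_\infty\le1$, apply this to $f-\mu(f\mid U)$. For every $r>0$ it gives
$$\operatorname{Var}_\mu(f)\le C(1+r)^{1-\beta}\mathcal E(f,f)+4\mu(\|x\|>r).$$
The last term is $O(e^{-r^2/4})$. Now apply Proposition 3.1(b) with $r=n^{1/(3-\beta)}$, and then Lemma 3.7(a) with $m=\lfloor n/2\rfloor$. ∎

## 4. Extremal Examples

Throughout this section $d=1$. If a likelihood on $\mathbb R^d$ depends only on the first coordinate, then that coordinate evolves as the one-dimensional sampler. Lower bounds on $\Delta_n$ and $D_n$ therefore carry over to every dimension.

**Lemma 4.1.** On $\{|y|<|x|\}$ we have $E(x,\mathrm dy)\le k(x,y)\min\{1,\varrho(y)/\varrho(x)\}\,\mathrm dy$, where $k$ does not depend on $\varrho$ and
$$k(x,y)\le\frac{3|x|^{1/2}}{(|x|-|y|)^{3/2}},\qquad\lim_{|x|\to\infty}|x|\,k(x,y)=\frac{13}{3\pi}\quad\text{for each }y.$$
The upper bound holds for any prior variance. In particular,
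$$k(x,y)\le\frac9{|x|}\ \text{ if }|y|\le\frac{|x|}2,\qquad k(x,y)\le24\sqrt{|x|}\ \text{ if }|y|\le|x|-\frac14. \tag{8}$$

*Proof.* The map $\theta\mapsto Y_\theta$ is a sinusoid of amplitude $\Lambda=\sqrt{x^2+W^2}$. It takes the value $y$ at two angles $\theta_\pm$, with slopes of absolute value $\sqrt{\Lambda^2-y^2}$. Changing variables in (3) gives the first claim with
$$k(x,y)=\mathbb E\,\frac{\lambda(\theta_+)+\lambda(\theta_-)}{\sqrt{\Lambda^2-y^2}}.$$
We have $\lambda(\theta)\le3/(2\operatorname{dist}(\theta,2\pi\mathbb Z))$. Since the sinusoid is $\Lambda$-Lipschitz, $\operatorname{dist}(\theta_\pm,2\pi\mathbb Z)\ge(|x|-|y|)/\Lambda$. The quotient inside the expectation is therefore at most
$$\frac{3\Lambda}{(|x|-|y|)\sqrt{\Lambda^2-y^2}}\le\frac{3|x|}{(|x|-|y|)\sqrt{x^2-y^2}}\le\frac{3|x|^{1/2}}{(|x|-|y|)^{3/2}}.$$
As $|x|\to\infty$ we have $\cos\theta_\pm\to0$, and the limit follows by dominated convergence. ∎

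### 4.1 A Single Trap

*Proof of the lower bound in Theorem 2.3.* Put $a=a_\kappa$. Since $\kappa\le\frac12$, we have $a\le2\kappa\le1$. Define $r$ by $\gamma_1(|x|>r)=\kappa\sqrt\varepsilon$. If $r<100$, then $\kappa$ and $\varepsilon$ are bounded below by an absolute constant, and the claim follows from $\tau\ge1$.

Suppose that $r\ge100$. Then $\gamma_1(|x|>r)\ge e^{-r^2}$, so $r^2\ge\frac12\log(1/(\kappa\varepsilon))$. For small $\vartheta>0$, let
$$A=\{r<|x|<1/\vartheta\},\qquad\varrho=1\text{ on }(-a,a)\cup A,\qquad\varrho=\vartheta\text{ elsewhere}.$$
This likelihood belongs to $\mathcal L_\kappa$. It satisfies (1), because $G_{\varrho(x)}=\mathbb R$ for $|x|\ge1/\vartheta$.

As $\vartheta\to0$, we have $v=\mu(A)\to\sqrt\varepsilon/(1+\sqrt\varepsilon)$. By (8) and stationarity,
$$\Phi(A)\le\frac{18a}r+\frac{\mu(\varrho=\vartheta)}v=\frac{18a}r+o(1).$$
Thus, for small $\vartheta$, we have $4v(1-v)\ge\sqrt\varepsilon$ and $\Phi(A)/(1-v)\le72\kappa/r\le\frac12$. Proposition 3.1(c) gives $\Delta_n\ge\sqrt\varepsilon\,e^{-144\kappa n/r}$. This exceeds $\varepsilon$ as long as $n<r\log(1/\varepsilon)/(288\kappa)$. ∎

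### 4.2 Combs

To slow down a single chain at all times, we place a thin trap at every large integer. The construction has three ingredients.

- A number $\eta\in(0,1)$ and a smooth $\chi\colon\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-1-\eta,1+\eta]$.
- A smooth even $g\colon\mathbb R\to(0,1]$ with $g(x)\le e^{-x^2}$ for large $|x|$.
- An integer $j_0\ge4$ and nonincreasing heights $h_j\in(0,1]$ with $\log h_j=o(j^2)$.

Define
$$\zeta(x)=\sum_{j\ge j_0}h_j\,\chi\big(2^j(|x|-j)\big),\qquad\varrho=g+(1-g)\zeta .$$
Then $\varrho$ is smooth, takes values in $(0,1]$, and satisfies $\max\{g,\zeta\}\le\varrho\le g+\zeta$. Put
$$A_j=\{|x|>j-\tfrac12\},\qquad I_j=\big\{\big||x|-j\big|\le(1+\eta)2^{-j}\big\}.$$

**Proposition 4.2.** As $j\to\infty$, we have $\log\mu(A_j)=-(\frac12+o(1))j^2$ and
$$\Phi(A_j)\le(1+\eta+o(1))\sup_{x\in I_j}\int_{|y|\le j/4}k(x,y)\min\Big\{1,\frac{\varrho(y)}{h_j}\Big\}\mathrm dy+o(1/j).$$

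*Proof.* Let $m_j=\gamma_1\big(\big||x|-j\big|\le2^{-j}\big)$. Then $\log m_j\sim-j^2/2$ and $\gamma_1(I_j)=(1+\eta+o(1))m_j$. On $I_j$ we have $\varrho\le(1+o(1))h_j$. Furthermore,
$$Z\mu(I_j)\ge h_jm_j,\qquad Z\mu(A_j\setminus I_j)\le\int_{A_j}g\,\mathrm d\gamma_1+\sum_{i>j}h_i\gamma_1(I_i)=O(e^{-j})\,h_jm_j.$$
This proves the first claim.

By Lemma 4.1, it also proves the second claim with the integral taken over $|y|\le j-\frac12$. On the range $j/4<|y|\le j-\frac12$, (8) gives $k=O(\sqrt j)$. The integral of $\min\{1,\varrho/h_j\}$ over this range is at most
$$h_j^{-1}\int_{|y|>j/4}g\,\mathrm dy+O(2^{-j/4})=O(2^{-j/4}).$$
So this range contributes $o(1/j)$. ∎

*Proof of Theorem 2.2(c) and of the lower bound in Theorem 2.2(a).* Given $c>c_\kappa$, choose $b>b_\kappa$ with $\frac32b^{2/3}<c$. Take $h_j=1$. Choose $g$ with $g=1$ on $[-a_\kappa,a_\kappa]$ and $\int g\,\mathrm dx\le2a_\kappa+\eta$, and choose $j_0$ so large that $\int\zeta\,\mathrm dx\le\eta$. Then $\varrho\in\mathcal L_\kappa$.

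Proposition 4.2, Lemma 4.1 and dominated convergence give
$$\limsup_{j\to\infty}j\,\Phi(A_j)\le(1+\eta)\,\frac{13}{3\pi}\,(2a_\kappa+2\eta),$$
which is less than $b$ if $\eta$ is small. With $j=\lceil(bn)^{1/3}\rceil$ we obtain
$$\mu(A_j)\Big(1-\frac{\Phi(A_j)}{1-\mu(A_j)}\Big)^n\ge\exp\Big(-\Big(\frac32+o(1)\Big)(bn)^{2/3}\Big).$$
Proposition 3.1(c) now yields the bound on $\Delta_n$. Lemma 3.7(b), with $\frac32b^{2/3}<c'<c$, yields the bound on $D_n$ by contradiction. Letting $c\downarrow c_\kappa$ completes the proof of part (a). ∎

*Proof of Theorem 2.4(b).* Take $g(x)=e^{-x^2}$, $j_0=4$ and $h_j=\frac12e^{-\omega(j+1)^2}$. If $|x|$ is large and $|y|\le\omega(|x|)$, then
$$\varrho(x)\le g(x)+\zeta(x)\le e^{-\omega(|x|)^2}\le g(y)\le\varrho(y).$$
So the ball condition holds.

The support of $\zeta$ has finite Lebesgue measure, and hence $\int\min\{1,\varrho/h_j\}\,\mathrm dy=O(\omega(j+1))$. By Proposition 4.2 and (8),
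$$\Phi(A_j)=O\big(\omega(j+1)/j\big)\to0.$$
Thus $E$ has no spectral gap. A geometrically ergodic reversible chain has one (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001), so $E$ is not geometrically ergodic. For $\omega(r)=(1+r)^\beta$, take $j=\lceil n^{1/(3-\beta)}\rceil$ in Proposition 3.1(c) and Lemma 3.7(b). ∎

### 4.3 An Inverse Problem and the Tail Shift

The same behavior occurs in a model given by a short formula. Suppose that we observe the value $0$ of $x^4\sin x$ plus $\mathcal N(0,\frac12)$ noise. The likelihood is
$$\varrho(x)=\exp(-x^8\sin^2x).$$
For $\varepsilon\in(0,1)$, the tail shift of NRS runs the sampler with prior $\mathcal N(0,(1-\varepsilon)^{-1})$ and likelihood $\tilde\varrho(x)=\varrho(x)e^{-\varepsilon x^2/2}$. This leaves $\mu$ unchanged.

**Proposition 4.3.** For this likelihood, $\Delta_n=\exp(-\Theta(n^{2/3}))$. Moreover, the tail-shifted sampler is not geometrically ergodic for any $\varepsilon\in(0,1)$.

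*Proof.* The upper bound is Theorem 2.2(a). For $i\ge1$, call $\{\,||x|-\pi i|\le\pi/2\}$ the $i$th cell. On this cell, $-\log\varrho(x)$ is comparable to $i^8(|x|-\pi i)^2$, uniformly in $i$. Hence the Lebesgue integral of $\sqrt\varrho$ over the cell is $O(i^{-4})$. The $\gamma_1$-integrals of $\varrho$ and $\sqrt\varrho$ over the cell are both of order $i^{-4}e^{-\pi^2i^2/2}$.

Let $A_j=\{|x|>\pi(j-\frac12)\}$, and let $A_j'$ be the part of the $j$th cell where $\varrho\ge e^{-j}$. These estimates and $\varrho\le e^{-j/2}\sqrt\varrho$ on the rest of the cell give $\mu(A_j\setminus A_j')=O(e^{-j/2})\,\mu(A_j)$. For large $j$, the set $A_j'$ has distance at least $\frac14$ from $A_j^c$. So for $x\in A_j'$, (8) gives
$$\int_{A_j^c}k(x,y)\sqrt{\varrho(y)}\,\mathrm dy=O(1/j)+O\big(\sqrt j\cdot j^{-3}\big)=O(1/j).$$
Using $\min\{\varrho(x),\varrho(y)\}\le\sqrt{\varrho(x)\varrho(y)}$, we conclude that $\Phi(A_j)=O(1/j)$. Proposition 3.1(c) with $j=\lceil n^{1/3}\rceil$ gives the lower bound.

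Now consider the shifted sampler and $x\in A_j'$. We have
$$\min\{1,\tilde\varrho(y)/\tilde\varrho(x)\}\le\min\{1,e^{Cj^2}\varrho(y)\}.$$
The integral of the right side over the $i$th cell is $O(\min\{1,j/i^4\})$. Its integral over $\mathbb R$ is therefore $O(j^{1/4})$, and its integral over $\{|y|>|x|/2\}$ is $O(j^{-2})$. By (8), the probability of leaving $A_j$ from $x$ is $O(j^{-3/4})$. Thus $\Phi(A_j)\to0$ for this sampler too, and it has no spectral gap. ∎

## 5. Conclusion

The linear radius in the tail condition of NRS cannot be replaced by any sublinear one. Without a tail condition, the best general guarantee for bounded likelihoods is $\exp(-(c_\kappa+o(1))n^{2/3})$, and it holds in every dimension. It applies, for instance, to logistic regression without a tail shift, although individual models may converge faster. Our bounds count transitions rather than likelihood evaluations. They do not cover unbounded likelihoods, such as the volcano example $\varrho(x)=e^{\|x\|}$ of NRS.

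## Supplementary Material

### A. Proof of Lemma 3.7(a)

Start the chain at $X_0=x\in B_R(0)$. Call a step *long* if its returned angle satisfies $|\sin\theta|\ge n^{-2}$. Any other step increases the norm by at most $\|W\|/n^2$, where $W$ is the Gaussian vector of that step. For the vectors $W_1,\dots,W_m$ of the first $m$ steps,
$$\mathbb P\Big(\sum_{k\le m}\|W_k\|>n^2\Big)\le e^{-n^2}\big(\mathbb Ee^{\|W\|}\big)^n\le Ce^{-n}.$$
Outside this event, the chain stays in $U=B_{R+1}(0)$ up to time $m$ as long as no long step has occurred.

By Lemma 3.2(i), a step from any $z\in U$ is long with probability at least some $c_0>0$ that does not depend on $n$. Let $\Omega_k$ be the event that step $k$ is the first long step and that $X_0,\dots,X_{k-1}\in U$. The complement of $\bigcup_{k\le m}\Omega_k$ then has probability at most $(1-c_0)^m+Ce^{-n}$.

The $\gamma$-density of $\mathcal N(z\cos\theta,\sin^2\theta\,I_d)$ is at most $|\sin\theta|^{-d}e^{\|z\|^2/2}$. Also $\lambda(\theta)\le2/|\sin\theta|$. Argue as in (3), with the angle restricted to long steps. The endpoint of a long step from $z\in U$ then has a sub-probability law bounded by
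$$4\pi\,n^{2d+2}\,\frac{Ze^{\|z\|^2/2}}{\varrho(z)}\,\mu\ \le\ Cn^{2d+2}\mu .$$
The same bound holds for $\mathbb P(\Omega_k,\,X_k\in\cdot\,)$. By the Markov property, for $\|f\|_\infty\le1$ and $k\le m$,
$$\big|\mathbb E[\mathbf 1_{\Omega_k}(f(X_n)-\mu(f))]\big|\le Cn^{2d+2}\Delta_{n-k}\le Cn^{2d+2}\Delta_{n-m}.$$
Summing over $k\le m$ and adding the contribution of the complement proves the claim. ∎

### B. Proof of Lemma 3.7(b)

We use a classical renewal argument together with the weighted Wiener lemma (Gelfand, Raikov and Shilov, 1964), which states the following. Let $(w_n)$ be submultiplicative with $w_n^{1/n}\to1$. If $V(z)=\sum_nv_nz^n$ satisfies $\sum_nw_n|v_n|<\infty$ and has no zero in $\{|z|\le1\}$, then the coefficients of $1/V$ satisfy the same summability condition. We take $w_n=e^{c'n^s}$.

Let $U=B_1(0)$, $\xi=\mu(\cdot\mid U)$ and $\epsilon=\epsilon_U$. By (7),
$$N(x,\cdot)=E(x,\cdot)-\epsilon\mathbf 1_U(x)\,\xi$$
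is a nonnegative kernel, and it is $\mu$-symmetric. Put
$$r_n=\xi N^n\mathbf 1,\qquad u_0=1,\qquad u_n=\epsilon\,\xi E^{n-1}(U)\ \ (n\ge1),\qquad u_\infty=\epsilon\mu(U).$$
Apply the identity $E^n=N^n+\sum_{k<n}E^{n-1-k}(E-N)N^k$ to the function $\mathbf 1$. Integrating against $\xi$ and against $\mu$ gives
$$\sum_{k=0}^nu_{n-k}r_k=1,\qquad\mu N^n\mathbf 1=1-u_\infty\sum_{k<n}r_k. \tag{9}$$
The second identity shows that $\sum_kr_k<\infty$.

Let $V(z)=1+\sum_{n\ge1}(u_n-u_{n-1})z^n$. Since $|u_n-u_\infty|\le D_{n-1}(\varrho,1)$, the coefficients of $V$ are summable with weight $w_n$. The first identity in (9) gives $V(z)\sum_kr_kz^k=1$ on the closed unit disc. Hence $V$ has no zero there, and the Wiener lemma yields $\sum_kw_kr_k<\infty$. Since $V(1)=u_\infty$, we have $\sum_kr_k=1/u_\infty$. Therefore
$$\mu N^n\mathbf 1=u_\infty\sum_{k\ge n}r_k\le Ce^{-c'n^s}.$$

Finally, if $A$ is disjoint from $U$, then $N(x,\cdot)=E(x,\cdot)$ for $x\in A$. For even $n$, Jensen's inequality for the spectral measure of $\mathbf 1_A$ under $N$ gives
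$$\mu(A)(1-\Phi(A))^n\le\mu(\mathbf 1_A\,N^n\mathbf 1_A)\le\mu N^n\mathbf 1\le Ce^{-c'n^s}.\qquad∎$$
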